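# Multiple Imputations Particle Filters: A Short Proof of Almost Sure Convergence for Bounded Positive Likelihoods

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Khwaja, Luo, Housfater and Anpalagan state that the multiple imputations particle filter (MIPF) converges almost surely, in the weak sense, when the transition kernel is Feller and the likelihood is bounded, continuous and strictly positive. Their theorem concerns bootstrap particles and imputations drawn from a prescribed distribution, with the number of imputations tending to infinity before the number of particles. We give a short, self-contained proof that rests on one law of large numbers and Fubini's theorem. It requires only that the likelihood be bounded and strictly positive for each imputed value. We prove that the inner limit exists when the same random numbers are reused as imputations are added, and that the conclusion holds for every other coupling of the runs for which this limit exists.**

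***Index Terms*—Almost sure convergence, Fubini's theorem, missing data, multiple imputations, particle filter.**

## I. Introduction

PARTICLE filters approximate the distribution of a hidden state by a weighted sample, which is moved by the state dynamics and reweighted by the likelihood of each observation [2]. When part of an observation is missing, the complete likelihood cannot be evaluated. Multiple imputation [3] fills the gap with several random values and averages the resulting inferences.

The multiple imputations particle filter (MIPF) combines the two methods. It appears in [4] and in Housfater's thesis [5], and its convergence is studied in [5], [6] and [1]. The main theorem of Zhang *et al.* [1, Theorem 1] states that, for a Feller transition kernel and a bounded, continuous, strictly positive likelihood, the filter with $N$ particles and $M$ imputations satisfies

$$\lim_{N\to\infty}\lim_{M\to\infty}\psi_t^{N,M}=\psi_t\quad\text{weakly, almost surely.}\tag{1}$$

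Their argument extends that of Crisan and Doucet [7]. It writes the filter as a composition of continuous maps on a space of probability measures and then studies perturbations of that composition.

Another approach, standard for complete data, works with one measurable test function at a time. See Del Moral and Miclo [8], and the almost sure inductions in [9, Appendix A] and [10, Section 3]. Averages of particle filters over a random parameter are treated by Brown [11], who obtains convergence in probability through stochastic equicontinuity.

In this paper, we prove (1) by the test function approach, assuming only a likelihood that is bounded and strictly positive for each imputed value. For a fixed imputed value, the Bayes update is a quotient of two convergent sequences of numbers. This quotient is bounded by the supremum of the test function, however small its denominator is. Fubini's theorem and dominated convergence therefore integrate out the imputed value, with no continuity or uniformity argument.

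The tools are not new. The fourth moment computation in Lemma 1 is the classical one, also used in [7], and the induction over test functions is of the kind used in [8]–[10]. What we add is the treatment of the imputations and of the iterated limit. No result of these references is assumed.

Section II defines the target distribution and Section III specifies the algorithm. Section IV contains the proof. Section V compares it with the existing arguments, and Section VI concludes.

### Notation

| Symbol | Meaning |
|---|---|
| $\nu f$ | integral of $f$ with respect to $\nu$ |
| $\Vert f\Vert$ | supremum norm of $f$ |
| $K_t$ | transition kernel at time $t$ |
| $g_{t,z}$ | likelihood when the missing entries are set to $z$ |
| $H_t$ | imputation distribution |
| $\pi_t$ | predicted distribution |
| $\eta_{t,z}$ | updated distribution for the imputed value $z$ |
| $\psi_t$ | target distribution |
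| $N$, $M$ | numbers of particles and imputations |

## II. Problem Formulation

The state takes values in $\mathbb R^{n_x}$ and evolves according to

$$X_0\sim\mu,\qquad X_t=\varphi_t(X_{t-1},\mathcal W_t),$$

where $\varphi_t$ is Borel and $X_0,\mathcal W_1,\mathcal W_2,\ldots$ are independent. The transition kernel is $K_tf(x)=E f(\varphi_t(x,\mathcal W_t))$. Every Markov kernel on $\mathbb R^{n_x}$ has this form.

The available observations $y_t$ and the pattern of missing entries are held fixed, so probabilities below refer to the simulation. Let $g_{t,z}(x)$ be the likelihood of the state $x$ when $y_t$ is completed by the value $z$. It is a Borel function of $(z,x)$. Let $H_t$ be the distribution of the imputations, whose density is called $h$ in [1]. If nothing is missing, $H_t$ is a point mass. Our only assumption is the following.

**(A)** For each $t$ and $z$, the function $g_{t,z}$ is bounded and strictly positive.

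The bound may depend on $t$ and $z$, and the hypotheses of [1, Theorem 1] imply (A).

Define the Bayes update of a probability measure $\nu$ by

$$a_{t,z}(\nu)f=\frac{\nu(g_{t,z}f)}{\nu(g_{t,z})}.$$

The target is given by $\psi_0=\mu$ and

$$\pi_t=\psi_{t-1}K_t,\qquad \eta_{t,z}=a_{t,z}(\pi_t),\qquad \psi_t=\int\eta_{t,z}\,H_t(dz).\tag{2}$$

These three operations are the maps $b_t$, $a_t$ and $d_t$ of [1]. Equation (17) of [1], which conditions on a complete past, is the case in which $H_1,\ldots,H_{t-1}$ are point masses.

We allow any $H_t$. If at each time $H_t(dz)\propto\pi_t(g_{t,z})\,dz$, then (2) is the Bayes update with the marginal likelihood $\int g_{t,z}\,dz$. For data missing at random, $\psi_t$ is then the posterior distribution given the available observations.

## III. Multiple Imputations Particle Filter

### A. MIPF Algorithm

As in the convergence analysis of [1, Section V], particles are proposed from $K_t$ and imputations are drawn from $H_t$ itself.

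A measure $\nu=\sum_{k=1}^N w^k\delta_{x^k}$ is stored as a list of particles and a vector of weights. For $s\in(0,1)$, put $\nu[s]=x^k$, where $k$ is the first index with $w^1+\cdots+w^k\ge s$. If $S$ is uniform on $(0,1)$, then $\nu[S]$ has law $\nu$.

The *inputs* of a run are the following mutually independent variables, for $i\le N$ and $t,j\ge1$: initial states $X_0^i\sim\mu$, copies $\mathcal W_t^i$ of the noise, uniform variables $S_t^i$ and $\widetilde S_t^i$, and imputations $Z_t^j\sim H_t$. Starting from $\psi_0^{N,M}=\frac1N\sum_i\delta_{X_0^i}$, the algorithm repeats three operations.

1) *Prediction.* Set
$$X_t^i=\varphi_t\big(\psi_{t-1}^{N,M}[S_t^i],\mathcal W_t^i\big),\qquad \pi_t^{N,M}=\frac1N\sum_{i=1}^N\delta_{X_t^i}.\tag{3}$$

2) *Update.* For an imputed value $z$, let $\eta_{t,z}^{N,M}=a_{t,z}(\pi_t^{N,M})$. Optionally, resample: replace this measure by the empirical measure of the $N$ points $a_{t,z}(\pi_t^{N,M})[\widetilde S_t^i]$.

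3) *Combination.* Set
$$\psi_t^{N,M}=\frac1M\sum_{j=1}^M\eta_{t,Z_t^j}^{N,M}.\tag{4}$$

All measures at time $t$ are stored as weights on the list $X_t^1,\ldots,X_t^N$. The optional resampling is absent in [1, Section V-B] and present in [1, Section V-C]. The proof covers both versions.

### B. The Iterated Limit

For each $N$, we use the same inputs for every $M$, so that increasing $M$ only brings in further imputations. Nothing is assumed about the dependence between the inputs for different $N$. This corresponds to [1], where the particle sampling map $c^N$ does not depend on $M$.

Some such convention is needed for (1) to make sense. For example, $\psi_1^{1,M}$ is a point mass at a draw from $\mu K_1$. If that draw were repeated independently for each $M$, there would in general be no inner limit. Corollary 1 shows that the convention matters only for the existence of this limit.

Finally, let $\pi_t^N$, $\eta_{t,z}^N$ and $\psi_t^N$ be produced by the same algorithm from the same inputs, with (4) replaced at every time by

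$$\psi_t^N=\int\eta_{t,z}^N\,H_t(dz).\tag{5}$$

This is again a weighted list of $N$ particles. All particles and weights above are Borel functions of the inputs and of $z$.

## IV. MIPF Convergence Analysis

### A. Sampling Error

*Lemma 1:* For each $n$, let $\xi_{n,1},\ldots,\xi_{n,m_n}$ be conditionally i.i.d. given a $\sigma$-field $\mathcal G_n$, with conditional mean $e_n$. Suppose that $m_n\ge n$ and $|\xi_{n,i}|\le c$ for a constant $c$. Then

$$\Delta_n=\frac1{m_n}\sum_{i=1}^{m_n}(\xi_{n,i}-e_n)\to0\quad\text{almost surely.}$$

*Proof:* Expand the fourth power of the sum. A term in which some index occurs exactly once has conditional mean zero. At most $3m_n^2$ terms remain, each bounded by $(2c)^4$. Hence $E\sum_n\Delta_n^4\le48c^4\sum_n n^{-2}<\infty$, and so $\Delta_n\to0$ almost surely. ∎

### B. Almost Sure Convergence of the MIPF

*Theorem 1:* Assume (A), and let the runs be as in Section III. Almost surely, for all $t$, the weak limits

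$$\lim_{M\to\infty}\psi_t^{N,M}=\psi_t^N\ \ \text{for every }N,\qquad\lim_{N\to\infty}\psi_t^N=\psi_t$$

hold. In particular, (1) holds.

*Proof: The limit in $M$.* Fix $N$. We show by induction on $t$ that, almost surely, $\psi_t^{N,M}$ has the same particles as $\psi_t^N$ for all large $M$, and its weights tend to those of $\psi_t^N$. At $t=0$ the two coincide.

Assume the claim at time $t-1$. The uniform variables $S_t^i$ are independent of the weights of $\psi_{t-1}^N$, so almost surely none equals a partial sum of these weights. For large $M$, each $S_t^i$ therefore selects the same index in both algorithms. Then (3) gives the same particles, and $\eta_{t,z}^{N,M}$ and $\eta_{t,z}^N$ have the same weights for every $z$.

For such $M$, the weight vector in (4) is the average of the weight vectors of $\eta^N_{t,Z_t^j}$, $j\le M$. Given all inputs except the imputations at time $t$, these vectors are bounded and i.i.d., and their mean is the weight vector in (5). Lemma 1 completes the induction.

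*The limit in $N$.* We show by induction on $t$ that, for each bounded Borel function $f$,

$$\psi_t^Nf\to\psi_tf\quad\text{almost surely.}\tag{6}$$

The null set may depend on $f$. Below, $o(1)$ denotes a sequence tending to zero almost surely. At $t=0$, (6) is Lemma 1.

Assume (6) at time $t-1$. Given the earlier inputs, the particles at time $t$ are i.i.d. with law $\psi_{t-1}^NK_t$. By Lemma 1 and the induction hypothesis for $K_tf$,

$$\pi_t^Nf=\psi_{t-1}^N(K_tf)+o(1)\to\pi_tf\quad\text{almost surely.}\tag{7}$$

Now fix $z$. By (A), we may apply (7) to $g_{t,z}f$ and to $g_{t,z}$, and $\pi_t(g_{t,z})>0$. Thus

$$\eta_{t,z}^Nf=\frac{\pi_t^N(g_{t,z}f)}{\pi_t^N(g_{t,z})}+o(1)\to\eta_{t,z}f\quad\text{almost surely.}\tag{8}$$

Here $o(1)$ is the error of the optional resampling, to which Lemma 1 applies conditionally on the particles.

The set of pairs $(z,\omega)$ at which the convergence in (8) fails is measurable, and its section at each $z$ is null. By Fubini's theorem, for almost every outcome $\omega$, the convergence holds for $H_t$-almost every $z$. Since $|\eta_{t,z}^Nf|\le\Vert f\Vert$, dominated convergence gives

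$$\psi_t^Nf=\int\eta_{t,z}^Nf\,H_t(dz)\to\int\eta_{t,z}f\,H_t(dz)=\psi_tf,$$

which proves (6).

Finally, let $\mathcal D$ be a countable, uniformly dense subset of the continuous functions with compact support. Outside a single null set, (6) holds for all $t$ and all $f\in\mathcal D$, and hence for all continuous $f$ with compact support. Since $\psi_t^N$ and $\psi_t$ are probability measures, this is weak convergence. ∎

*Remark 1:* Each summand in (4) may be replaced by the empirical measure of a sample drawn from it with its own uniform variables, the sample size not depending on $M$. The weight vectors in the first part of the proof remain conditionally i.i.d. with the same mean, so the proof is unchanged. Samples of size one cover the reading of the map $f^M$ in [1] as drawing $M$ states from the mixture.

### C. Other Limits and Other Couplings

The proof of (1) is complete. The same argument also shows that the result does not depend on the convention of Section III-B.

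*Corollary 1:* Assume (A). Let each run $(N,M)$ have inputs distributed as in Section III-A, with arbitrary dependence between runs.

(a) If $N_n,M_n\ge n$ are deterministic, then $\psi_t^{N_n,M_n}\to\psi_t$ weakly, almost surely.

(b) The iterated weak limit of $\psi_t^{N,M}$, in either order, equals $\psi_t$ almost surely, provided that its inner limits exist almost surely.

*Proof:* (a) Repeat the second part of the proof of Theorem 1 along $(N_n,M_n)$. The only change is that (5) is replaced by

$$\psi_t^{N_n,M_n}f=\int\eta_{t,z}^{N_n,M_n}f\,H_t(dz)+o(1).$$

This is Lemma 1, applied conditionally on all inputs of the run except its imputations at time $t$.

(b) Let $L_N=\lim_M\psi_t^{N,M}$ and fix $f\in\mathcal D$. By bounded convergence, we can choose $M_N\ge N$ with $E|\psi_t^{N,M_N}f-L_Nf|\le2^{-N}$. These differences are almost surely summable, so (a) gives $L_Nf\to\psi_tf$ almost surely. As $\mathcal D$ is countable, $L_N\to\psi_t$ weakly, almost surely. For the other order, exchange the roles of $N$ and $M$. ∎

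The inner limits in the reverse order exist when all runs share one array of imputations, independent of all the other inputs. To see this, fix $M$, condition on that array, and apply the second part of Theorem 1 with each $H_t$ replaced by $\frac1M\sum_{j\le M}\delta_{Z_t^j}$.

## V. Comparison With Existing Analyses

### A. The Argument by Continuous Maps

The table lists the ingredients of the argument in [1] and what takes their place here.

| Ingredient in [1] | Present proof |
|---|---|
| Weak continuity of $b_t$ and $a_t$, from the Feller property and continuity of the likelihood | Not needed: $K_tf$, $g_{t,z}f$ and $g_{t,z}$ are themselves test functions |
| Continuity of $d_t$, assumed in the text | Fubini's theorem and dominated convergence |
| Lemma 1 on perturbed compositions, quoted from [7] | Not needed |
| Lemma 2, its extension to two perturbations | Not needed |
| Lemma 3, stated without proof: sampling almost surely preserves all convergent sequences of measures | Lemma 1 above, for real random variables |
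| A final exchange of $\lim_M\lim_N$ for $\lim_N\lim_M$, made without proof | Not needed: the limits are computed in the stated order |

Even for one fixed sequence of measures, the proof in [7] of the sampling property uses the fourth moment estimate and a countable family of test functions. These two parts of our proof are therefore already implicit in [1].

### B. The Argument by Error Bounds

With complete data, a common alternative is to propagate an $L^p$ error bound through the recursion [7], [8]. The usual estimate for the Bayes update multiplies the error by a constant times $\Vert g_{t,z}\Vert/\pi_t(g_{t,z})$. This factor cannot simply be integrated over the imputations.

Consider the growth model used in [1, Section VI], where the observation is $x^2/20$ plus standard Gaussian noise. If the observation is missing, its predictive law is $H_t(dz)=\pi_t(g_{t,z})\,dz$. Since $\Vert g_{t,z}\Vert=(2\pi)^{-1/2}$ for every $z\ge0$,

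$$\int\frac{\Vert g_{t,z}\Vert}{\pi_t(g_{t,z})}\,H_t(dz)=\int\Vert g_{t,z}\Vert\,dz=\infty.$$

That route thus needs a truncation or a finer estimate. Our proof takes the limit before integrating over $z$, and it applies to this model directly because (A) holds. It gives no rate of convergence and no uniformity in time, and neither is asserted in [1, Theorem 1].

## VI. Conclusion

We proved the almost sure convergence theorem for the MIPF of [1] from one sampling lemma and Fubini's theorem. The proof needs a likelihood that is bounded and strictly positive for each imputed value, and it dispenses with the Feller property and all other continuity assumptions. It also establishes the inner limit when random numbers are reused, and it extends to any coupling of the runs for which that limit exists.
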